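# On the number of support points in large margin hierarchical classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical classifier should never score a class above one of its parents. Wang, Shen and Pan (2009) impose this requirement at $m$ support points. For $n$ observations in dimension $p$, their convergence theorem needs $m$ of order larger than $n^p$. This article shows that, for convex Lipschitz losses and under the uniform entropy form of their assumptions, $O(n)$ adaptively chosen constraints with small offsets give the same rate for a fixed hierarchy, whatever $p$ is. Their smoothness assumption is dropped, the tail bound becomes purely exponential, and the fitted functions obey the hierarchy at every input. The order $n$ is optimal, and a rule that selects the points without the labels may need exponentially many in $p$. When the assumptions hold node by node, no support points are needed, also for $\psi$-learning, and the rate is free of the number of classes.

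*Key words:* Directed acyclic graph, Exchange algorithm, Generalization, Metric entropy, Semi-infinite programming

## 1 Introduction

Gene functions and document topics are catalogued in hierarchies, where membership in a class implies membership in its parents. Wang, Shen and Pan (2009), henceforth WSP, build this into a large margin classifier by requiring the decision function of a parent to dominate that of its child. This gives one constraint for every input, so they retain only the constraints at $m$ support points. They recommend $m=n$ in practice, but their main theorem uses a grid with on the order of $(n/\epsilon_n^2)^p$ points, where $\epsilon_n^2$ is the estimation error. In their gene application, $p=300$. How many support points are really needed?

Several bounds of this kind are known. Aubin-Frankowski and Szabó (2022) enforce pointwise constraints on kernel machines exactly, through coverings that suffer from the curse of dimensionality. Helly's theorem bounds the number of constraints by the number of parameters (Levin, 1969), which is infinite for many kernels. The exchange method of Blankenship and Falk (1976) has dimension-free guarantees for strongly convex costs (Tsochantaridis et al., 2005; Oustry and Cerulli, 2023). These grow with the inverse regularization parameter, which is not controlled by $n$ under WSP's assumptions. The later theory of Wang, Shen and Pan (2011) concerns the different problem of mutually exclusive classes.

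This article determines the order of $m$. Theorem 1 obtains WSP's rate with $m=O(n)$, for a fixed hierarchy and under their uniform entropy condition. Theorem 2 shows that $o(n)$ points do not suffice, and that the labels must be used to avoid exponential dependence on $p$. Theorem 3 removes every condition on $m$, and all dependence on the number of classes, under nodewise assumptions.

The proposed algorithm is an exchange method. Tightening the constraints to obtain exact feasibility follows Mitsos (2011) and Schmid and Poursanidis (2021); the latter also discard points. Our way of discarding points adapts Carathéodory reduction, as used for kernel quadrature by Hayakawa, Oberhauser and Lyons (2022), and the freezing of coordinates in Beck and Fiala (1981). The additional idea is to tie each offset to its Lagrange multiplier, so that discarding points never loses progress. The empirical process arguments are standard and in the spirit of Shen and Wang (2007). For flat multi-label learning, bounds essentially free of the number of labels were given by Wu and Zhu (2020) at rate $n^{-1/2}$, and by Zhang and Zhang (2025) for smooth losses.

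Section 2 sets up the problem and Section 3 describes the method. Section 4 presents the rates and examples, and Section 5 discusses limitations. The theorems and proofs are in the Appendices.

## 2 Hierarchical classification

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent copies of $\mathbf Z=(\mathbf X,\mathbf Y)$, with $\mathbf X\in\mathcal X\subseteq\mathbb R^p$ and $\mathbf Y\in\{-1,1\}^K$. The classes form a directed acyclic graph with edge set $\mathcal E$. An edge $(k,j)$ means that $k$ is a parent of $j$, so $Y_{(k)}\ge Y_{(j)}$. Let $\ell_j$ be the number of nodes on a longest path ending at $j$, and let $h=K^{-1}\sum_j\ell_j$ be the average depth.

Let $\varphi$ map $\mathcal X$ into a separable Hilbert space. The class $\mathcal F$ consists of the vectors $\mathbf f=(f_1,\dots,f_K)$ with $f_j=b_j+\langle w_j,\varphi(\cdot)\rangle$. Its subclass $\bar{\mathcal F}$ is defined by
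$$f_k(\mathbf x)\ge f_j(\mathbf x)\quad\text{for all }(k,j)\in\mathcal E,\ \mathbf x\in\mathcal X.\tag{1}$$
For a continuous margin loss $V\ge0$ and $\lambda>0$, put
$$L(\mathbf f,\mathbf Z)=\frac1K\sum_jV(Y_{(j)}f_j(\mathbf X)),\quad J(\mathbf f)=\frac1{2K}\sum_j\|w_j\|^2,\quad F(\mathbf f)=\frac1n\sum_iL(\mathbf f,\mathbf Z_i)+\lambda J(\mathbf f).$$
The generalization error is $GE(\mathbf f)=K^{-1}\sum_jP(Y_{(j)}\ne\operatorname{sign}f_j(\mathbf X))$. The Bayesian regret is $e(\mathbf f,\bar{\mathbf f})=GE(\mathbf f)-GE(\bar{\mathbf f})$, where $\bar{\mathbf f}$ is the $\{-1,1\}^K$-valued Bayes rule.

WSP minimize $F$ with (1) imposed on a grid of $m$ points. Under Assumptions A–C of Appendix A and a smoothness Assumption D, their Theorem 1 states that
$$P\big(e(\hat{\mathbf f},\bar{\mathbf f})\ge a_1\delta_n^{2\alpha}\big)\le3.5\exp\big(-a_8n(\lambda J^*)^{2-\min(\beta,1)}\big)+a_9/n,\tag{2}$$
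provided that $\lambda J^*\le\delta_n^2/2$ and
$$m\ge\big(2a_4^{-1}n\epsilon_n^{-2}\max_{i,i'}\|\mathbf x_i-\mathbf x_{i'}\|_1\big)^p.\tag{3}$$
Our proofs do not use this result.

## 3 Proposed method

### 3.1 Constraints with offsets

A constraint is a triple $c=(k,j,\mathbf x_c)$ with $(k,j)\in\mathcal E$ and support point $\mathbf x_c\in\mathcal X$. Write $\Delta_c\mathbf f=f_k(\mathbf x_c)-f_j(\mathbf x_c)$. Given a list $S$ of $m$ constraints and offsets $\rho_c\ge0$, consider
$$\min_{\mathbf f\in\mathcal F}F(\mathbf f)\quad\text{subject to}\quad\Delta_c\mathbf f\ge\rho_c,\quad c\in S.\tag{4}$$
WSP's program has zero offsets and uses every support point on every edge. Like them, we assume that the minima are attained. This is automatic for the hinge loss, where (4) is a convex quadratic program.

### 3.2 Implementation

Suppose that $V$ is convex and 1-Lipschitz, and that $\|\varphi(\mathbf x)\|\le\kappa$ on $\mathcal X$. Fix a tolerance $\gamma>0$. Let $N$ be the largest number of points of $\mathcal X$ on which every pattern of zeros and ones is interpolated by some $b+\langle w,\varphi(\cdot)\rangle$ with $\|w\|^2\le(\lambda\gamma)^{-1}$. This is a form of the fat-shattering dimension, and any upper bound for it may be used instead. Put
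$$\eta=\frac{\gamma}{2h},\qquad\tau=\frac1{4Kh(N+1)},\qquad\zeta=\frac{\lambda\eta^2}{64K\kappa^2}.$$
Define $\pi(\rho)=\tau(\rho-\eta)^2/(2\eta)$ and, for $s\ge0$,
$$\pi^*(s)=\max_{\eta\le\rho\le2\eta}\{\rho s-\pi(\rho)\}.$$
The maximizer is $\rho(s)=\eta\{1+\min(s/\tau,1)\}$, and $\pi^*(s)=\eta s+\eta s^2/(2\tau)$ on $[0,\tau]$.

**Algorithm 1:** (Exchange with thinning)

**Step 1.** (Initialization) Let $S$ be empty.

**Step 2.** (Enlargement) Let $\mathbf f'$ solve (4). For each edge $(k,j)$, append a constraint with offset $\eta$ at a point that minimizes $f'_k-f'_j$ over $\mathcal X$ to within $\eta/2$. Solve (4) again, obtaining $\hat{\mathbf f}$ and Lagrange multipliers $\mu_c\ge0$.

**Step 3.** (Stopping rule) If $F(\hat{\mathbf f})-F(\mathbf f')\le\zeta$, return $\hat{\mathbf f}$.

**Step 4.** (Thinning) Let $\chi_{cj}$ be $1$ if $j$ is the parent in $c$, $-1$ if it is the child, and $0$ otherwise. Define
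$$M(\nu)=\sum_c\pi^*(\nu_c)-\sum_c(\nu_c-\mu_c)\Delta_c\hat{\mathbf f}-\frac K{2\lambda}\sum_j\|\xi_j\|^2,\qquad\xi_j=\sum_c\chi_{cj}(\nu_c-\mu_c)\varphi(\mathbf x_c).$$
Start from $\nu=\mu$, and call $c$ *light* if $0<\nu_c<\tau$. While some edge has $N+1$ light constraints, take a unit vector $\omega$ supported on them with
$$\sum_c\omega_c=0,\qquad\Big\|\sum_c\omega_c\varphi(\mathbf x_c)\Big\|^2\le\lambda\gamma(N+1).\tag{5}$$
Consider the segment of the line $\nu+s\omega$ on which these $N+1$ weights stay in $[0,\tau]$. Move $\nu$ to its endpoint with the larger value of $M$.

**Step 5.** (Update) Delete the constraints with $\nu_c=0$, give the others the offsets $\rho(\nu_c)$, and go to Step 2.

The vector in (5) comes from an eigenvalue problem for a centered Gram matrix. Lemma 1 shows that it exists and bounds the number of rounds.

## 4 Statistical learning theory

### 4.1 Asymptotic theory

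The rate $\delta_n^2$ and the exponents $\alpha,\beta$ are those of WSP and are defined in Appendix A. In Corollaries 1 and 3, $n\delta_n^{2(2-\beta)}$ is assumed to be bounded away from zero.

**Corollary 1** *Under the assumptions of Theorem 1, the output of Algorithm 1 satisfies (1), and $Ee(\hat{\mathbf f},\bar{\mathbf f})=O(\delta_n^{2\alpha})$. If Assumption C holds with the uniform entropy, then*
$$m=O\big((|\mathcal E|+Kh^2)\,n\big),$$
*with a constant that does not depend on $p$, $\lambda$ or the kernel.*

Thus (3) is replaced by the order that WSP recommend in practice. Since (1) holds exactly, the predictions need no top-down correction.

**Corollary 2** *For every sequence $m_n=o(n)$, there are problems with $K=2$ that satisfy the assumptions of Corollary 1 with fixed constants and $\alpha=\beta=1$, in which no choice of $m_n$ support points and offsets in $[0,1]$ gives $e(\hat{\mathbf f},\bar{\mathbf f})=O_p(\delta_n^2)$.*

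In these problems the variance condition holds on $\bar{\mathcal F}$ because of the hierarchy. Matters are different when it holds at each node separately.

**Corollary 3** *Under the nodewise assumptions of Theorem 3, WSP's estimator satisfies $Ee(\hat{\mathbf f},\bar{\mathbf f})=O(\delta_n^{2\alpha})$, uniformly in $K$, the hierarchy and the support points. The case $m=0$ is included.*

### 4.2 Theoretical examples

**Linear learning:** For the linear kernel, $N\le p+1$, so Algorithm 1 uses at most $(|\mathcal E|+4Kh^2)(p+2)$ constraints.

In WSP's linear example, $\mathbf X$ is uniform on $[-1,1]^2$ and the hierarchy is a chain. The Bayes rule is $\bar f_j(\mathbf x)=\operatorname{sign}(x_{(1)}+1-2j/(K+1))$, and $|E(Y_{(j)}\mid\mathbf X)|\ge0.8$. For $\psi$-learning they give the rate $\min(K,n^{1/2})\,n^{-1}\log n$ under (3). Corollary 3 gives $n^{-1}\log n$ for all $K$ and $m$. Flat $\psi$-learning therefore has this rate too.

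**Nonlinear learning:** For a Gaussian kernel of fixed width on a fixed cube, $N=O(\log^{p+1}(1/\lambda))$. For a fixed hierarchy and $1/\lambda$ polynomial in $n$, a power of $\log n$ support points suffices.

These claims are verified in Appendix C.

## 5 Discussion

For a fixed hierarchy, the worst-case number of support points needed by the hierarchical support vector machine is of exact order $n$. The dependence on $K$ and $h$ is not claimed to be optimal. The search over $\mathcal X$ in Step 2 may be expensive for nonlinear kernels; we bound the size and number of the programs, not the cost of that search. Theorem 1 needs a convex loss, so $\psi$-learning is covered only by Theorem 3. With zero offsets we obtain a dimension-free bound on $m$ (Remark 1), but not a linear one.

## Appendix A: Theorems and Technical Assumptions

**Assumption A.** (Approximation) Some $\mathbf f^*\in\bar{\mathcal F}$ satisfies $E\{L(\mathbf f^*,\mathbf Z)-L(\bar{\mathbf f},\mathbf Z)\}\le s_n$.

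Let $J^*=\max(J(\mathbf f^*),1)$. Let $T\ge V(0)$ bound every $V(Y_{(j)}f_j^*(\mathbf X))$ and $V(Y_{(j)}\bar f_j(\mathbf X))$ almost surely. Define $L^T$ as $L$ with $V^T=\min(V,T)$ in place of $V$. Put $g_{\mathbf f}=L^T(\mathbf f,\cdot)-L(\bar{\mathbf f},\cdot)$ and $e_T(\mathbf f)=Eg_{\mathbf f}(\mathbf Z)$.

**Assumption B.** (Conversion) There are $a_1,a_2,\alpha>0$ and $\beta\in[0,1]$ such that every $\mathbf f\in\bar{\mathcal F}$ has $e_T(\mathbf f)\ge0$ and
$$e(\mathbf f,\bar{\mathbf f})\le a_1e_T(\mathbf f)^\alpha,\qquad\operatorname{Var}g_{\mathbf f}(\mathbf Z)\le a_2e_T(\mathbf f)^\beta.\tag{6}$$

WSP require (6) only for small $e_T$. The left sides are bounded, so enlarging $a_1,a_2$ gives the present form, and an exponent $\beta>1$ may be replaced by 1. Nonnegativity of $e_T$ is automatic for the hinge and $\psi$ losses when $T\ge2$.

Let $\bar{\mathcal F}^L(t)=\{L^T(\mathbf f,\cdot):\mathbf f\in\bar{\mathcal F},\ J(\mathbf f)\le J^*t\}$. As in WSP, $H$ may be the $L_2(P)$ bracketing entropy $H_B$ or the uniform entropy $H_U$. The latter is the supremum over probability measures $Q$ of the logarithm of the $L_2(Q)$ covering number (Shen and Wang, 2007).

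**Assumption C.** (Entropy) For some $\epsilon_n>0$ and all $t\ge2$, with $D=\min\{\epsilon_n^2+\lambda J^*(t/2-1),1\}$,
$$\int_{a_4D}^{a_3^{1/2}D^{\beta/2}}H^{1/2}(s,\bar{\mathcal F}^L(t))\,ds\le a_5n^{1/2}D.$$

WSP leave these constants unspecified. Here $a_3=4a_2+16+T^2$, and $a_4,a_5\le1$ are small constants, depending at most on $V$, that are fixed in Lemmas 2 and 3. Finally, let $\delta_n$ be any number with
$$\max(\epsilon_n^2,\,2s_n,\,2\lambda J^*)\le\delta_n^2\le1/2.\tag{7}$$
Below, $a_6>0$ depends only on $a_2$ and $T$.

**Theorem 1** *Let $V$ be convex and 1-Lipschitz with $V(1)<V(0)$, and let $\|\varphi(\mathbf x)\|\le\kappa$ on $\mathcal X$. Under Assumptions A–C and (7), Algorithm 1 with $\gamma=\delta_n^2$ returns $\hat{\mathbf f}\in\bar{\mathcal F}$. It solves (4) with offsets at most $\delta_n^2$ and*
$$m\le(|\mathcal E|+4Kh^2)(N+1),\tag{8}$$
*and it satisfies*
$$P\big(e(\hat{\mathbf f},\bar{\mathbf f})>a_1(6u)^\alpha\big)\le2\exp(-a_6nu^{2-\beta})\quad\text{for all }u\ge\delta_n^2.\tag{9}$$
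*Always $N\le1+8\kappa^2/(\lambda\delta_n^2)$. If Assumption C holds with $H_U$, then also $N\le8(a_5/a_4)^2n$.*

At $u=\delta_n^2$, inequality (9) gives (2), up to constants, without the term $a_9/n$.

**Remark 1:** Suppose that the first inequality in (6) holds on all of $\mathcal F$, as it does for the hinge loss with $a_1=\alpha=1$. Run Steps 1–3 with zero offsets, returning to Step 2 without thinning. Then (9) still holds, with $m\le|\mathcal E|\{1+256Kh^2\kappa^2V(0)/(\lambda\delta_n^4)\}$.

**Theorem 2** *Take $K=2$, the edge $(1,2)$, the hinge loss and the linear kernel. Let $d,q\ge1$ be integers, let $p=d(4q+3)$, and let $n/p$ exceed an absolute constant. There are a finite $\mathcal X\subset\mathbb R^p$, a family $\mathcal P$ of distributions and $\lambda>0$ with the following properties. Each $P\in\mathcal P$ satisfies the assumptions of Theorem 1, for both entropies, with absolute constants, $\alpha=\beta=1$ and*
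$$\delta_n^2=2\lambda J^*=C(p/n)\log(n/p).$$
*Moreover, for arbitrary offsets in $[0,1]$ and any solution $\hat{\mathbf f}$ of (4):*

*(a) Under each $P\in\mathcal P$, with probability at least $1/15$, every choice of at most $d/32$ support points gives $e(\hat{\mathbf f},\bar{\mathbf f})\ge(d/n)^{1/2}/3200$.*

*(b) Let $d=1$. For every rule, possibly randomized, that selects at most $2^{(p-7)/4}$ support points in $\mathcal X$ without seeing the labels, some $P\in\mathcal P$ gives $e(\hat{\mathbf f},\bar{\mathbf f})\ge n^{-1/2}/100$ with probability at least $1/16$.*

**Remark 2:** Part (b) persists if (1) is also imposed at all sample points, and hence on their convex hull. A bound with uniform constants must therefore allow support points outside that hull.

**Theorem 3** *Let $V$ be convex or not, and let Assumption A and (7) hold. Suppose that Assumptions B and C hold for each binary problem $(\mathbf X,Y_{(j)})$ with penalty $\|w_j\|^2/2$, with common $J^*$, $\epsilon_n$ and constants, and with $\alpha\le1$. For any $m\ge0$ and any data-dependent support points, every solution of (4) with zero offsets satisfies*
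$$P\big(e(\hat{\mathbf f},\bar{\mathbf f})>a_1(7u)^\alpha\big)\le3\exp(-a_6nu^{2-\beta}/2)\quad\text{for all }u\ge\delta_n^2.$$

**Remark 3:** For $H_U$, the nodewise Assumption C is implied by the original one. Indeed $(f,\dots,f)\in\bar{\mathcal F}$, and its loss at a label $(y,\dots,y)$ is the binary loss of $f$.

## Appendix B: Technical Proofs

**Lemma 1** *In the setting of Section 3.2, Algorithm 1 is well defined and stops within $1+(V(0)+\gamma)/\zeta$ rounds. All its programs satisfy (8). Its output lies in $\bar{\mathcal F}$ and satisfies $F(\hat{\mathbf f})\le\inf_{\bar{\mathcal F}}F+\gamma$.*

**Proof of Lemma 1:** Regard $\boldsymbol\ell=(\ell_1,\dots,\ell_K)$ as a vector of constant functions. Since $\ell_j\ge\ell_k+1$ on every edge, for $s\ge0$,
$$\Delta_c(\mathbf f-s\boldsymbol\ell)\ge\Delta_c\mathbf f+s,\qquad F(\mathbf f-s\boldsymbol\ell)\le F(\mathbf f)+sh.\tag{10}$$
Also, if $F_1-\lambda J$ is convex and $\mathbf f$ minimizes $F_1$ over a convex set containing $\mathbf g$, then
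$$F_1(\mathbf g)\ge F_1(\mathbf f)+\lambda J(\mathbf g-\mathbf f).\tag{11}$$
To see this, let $s\downarrow0$ in $F_1(\mathbf f)\le F_1(\mathbf f+s(\mathbf g-\mathbf f))\le(1-s)F_1(\mathbf f)+sF_1(\mathbf g)-\lambda s(1-s)J(\mathbf g-\mathbf f)$. Lagrange multipliers exist because (4) reduces to a finite-dimensional convex program with affine constraints.

*Cost.* All offsets lie in $[\eta,2\eta]$. By (10), $\mathbf g-2\eta\boldsymbol\ell$ is feasible for every $\mathbf g\in\bar{\mathcal F}$. Every program therefore has value at most $\inf_{\bar{\mathcal F}}F+\gamma\le V(0)+\gamma$.

*Existence of $\omega$.* Suppose that no unit vector on the $N+1$ constraints satisfies (5). For $z\in\{0,1\}^{N+1}$, the map $\sum_c\omega_c\varphi(\mathbf x_c)\mapsto\sum_c\omega_cz_c$, with $\omega$ ranging over zero-sum vectors, is then a well-defined linear functional. Its squared norm is at most $\|z\|^2/\{\lambda\gamma(N+1)\}\le(\lambda\gamma)^{-1}$. If $w$ represents it, then $z_c-\langle w,\varphi(\mathbf x_c)\rangle$ is orthogonal to all zero-sum vectors, hence constant in $c$. So every pattern is interpolated on $N+1$ points, contradicting the definition of $N$. Each move reduces the number of light constraints, so Step 4 ends.

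*Size.* The function $\hat{\mathbf f}$ minimizes $F-\sum_c\mu_c\Delta_c$ over $\mathcal F$. Comparison with $\hat{\mathbf f}-\boldsymbol\ell$ through (10) gives $\sum_c\mu_c\le h$. Thinning preserves the total weight on each edge. It therefore leaves at most $h/\tau=4Kh^2(N+1)$ weights that are at least $\tau$, and at most $|\mathcal E|N$ light ones. Step 2 adds $|\mathcal E|$ constraints. This proves (8).

*Progress.* Let $\Gamma$ be the optimal value of (4) minus $\sum_{c\in S}\pi(\rho_c)$. We claim that Steps 4 and 5 do not decrease $\Gamma$. Put $G(\nu)=\inf_{\mathbf g\in\mathcal F}\{F(\mathbf g)-\sum_c\nu_c\Delta_c\mathbf g\}$. By strong duality,
$$\Gamma_{\rm old}=G(\mu)+\sum_c\{\mu_c\rho_c-\pi(\rho_c)\}\le G(\mu)+M(\mu).$$
Along each segment in Step 4, only two of the $\xi_j$ change. By (5), the second derivative of $M$ there is
$$\frac\eta\tau-\frac{2K}\lambda\Big\|\sum_c\omega_c\varphi(\mathbf x_c)\Big\|^2\ge2K\gamma(N+1)-2K\gamma(N+1)=0.$$
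So $M$ is convex on the segment, and the final weights satisfy $M(\nu)\ge M(\mu)$.

Since $\nu$ and $\mu$ have equal totals on each edge, the intercepts cancel in
$$\sum_c(\nu_c-\mu_c)\Delta_c(\mathbf g-\hat{\mathbf f})=\sum_j\langle d_j,\xi_j\rangle,$$
where $d_j$ is the weight vector of $g_j-\hat f_j$. Applying (11) to $F-\sum_c\mu_c\Delta_c$ gives, for every $\mathbf g\in\mathcal F$,
$$F(\mathbf g)-\sum_c\nu_c\Delta_c\mathbf g\ge G(\mu)-\sum_c(\nu_c-\mu_c)\Delta_c\hat{\mathbf f}+\sum_j\Big\{\frac\lambda{2K}\|d_j\|^2-\langle d_j,\xi_j\rangle\Big\}.$$
Each term in braces is at least $-K\|\xi_j\|^2/(2\lambda)$. Weak duality for the updated program now yields
$$\Gamma_{\rm new}\ge G(\nu)+\sum_c\pi^*(\nu_c)\ge G(\mu)+M(\nu)\ge\Gamma_{\rm old},$$
as claimed. Since $\pi(\eta)=0$, Step 2 raises $\Gamma$ by $F(\hat{\mathbf f})-F(\mathbf f')$, which exceeds $\zeta$ unless the algorithm stops. Initially $\Gamma\ge0$, and always $\Gamma\le V(0)+\gamma$. This bounds the number of rounds.

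*Feasibility.* At termination, (11) gives $J(\hat{\mathbf f}-\mathbf f')\le\zeta/\lambda$. For an edge $(k,j)$, the weight vector of $(\hat f_k-\hat f_j)-(f'_k-f'_j)$ thus has norm at most $(4K\zeta/\lambda)^{1/2}=\eta/(4\kappa)$. That function varies by at most $\eta/2$ over $\mathcal X$. If $c$ is the constraint last appended for this edge, then for all $\mathbf x\in\mathcal X$,
$$(\hat f_k-\hat f_j)(\mathbf x)\ge\Delta_c\hat{\mathbf f}+\{(f'_k-f'_j)(\mathbf x)-\Delta_c\mathbf f'\}-\frac\eta2\ge\eta-\frac\eta2-\frac\eta2=0.\qquad\square$$

**Lemma 2** *The two bounds on $N$ in Theorem 1 hold.*

**Proof of Lemma 2:** Take any $N'$ points on which all patterns are interpolated, and form $k=\lfloor N'/2\rfloor$ disjoint pairs, with feature differences $v_1,\dots,v_k$. For any signs $\varepsilon_i$, some admissible $w$ has $\langle w,v_i\rangle=\varepsilon_i$ for all $i$. Hence $k^2\le(\lambda\gamma)^{-1}\|\sum_i\varepsilon_iv_i\|^2$. Averaging over the signs gives $k\le4\kappa^2/(\lambda\gamma)$, which proves the first bound.

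For the second, let $v_0=V(0)-V(1)$ and require $a_4\le v_0/16$. Take $t=2+2\gamma/(\lambda J^*)$, so that $\gamma\le D\le2\gamma$. Restricting the integral in Assumption C to $[a_4D,2a_4D]$ gives
$$H_U(v_0\gamma/4,\bar{\mathcal F}^L(t))\le H_U(2a_4D,\bar{\mathcal F}^L(t))\le(a_5/a_4)^2n.$$
Let $Q$ be uniform on $N$ points as in the definition of $N$, each labeled $(1,\dots,1)$. For each of the $2^N$ interpolants $f$, the vector $\gamma(f,\dots,f)$ lies in $\bar{\mathcal F}$ and has $J\le\gamma/(2\lambda)\le J^*t$. The losses of these vectors realize all of $\{V(0),V(\gamma)\}^N$, and $V(0)-V(\gamma)\ge v_0\gamma$ by convexity.

Two such loss vectors in one $L_2(Q)$ ball of radius $v_0\gamma/4$ differ in at most $N/4$ places. By Hoeffding's inequality, a ball contains at most $2^Ne^{-N/8}$ of them. Thus $N/8\le(a_5/a_4)^2n$. $\square$

Let $P_n$ be the empirical measure and put $A(\mathbf f)=e_T(\mathbf f)+\lambda J(\mathbf f)$.

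**Lemma 3** *Under Assumptions B and C and (7), the variable $W=\sup_{\mathbf f\in\bar{\mathcal F}}\{|(P_n-P)g_{\mathbf f}|-A(\mathbf f)/4\}$ satisfies $P(W>u)\le2\exp(-a_6nu^{2-\beta})$ for $u\ge\delta_n^2$.*

**Proof of Lemma 3:** We use a standard maximal inequality. For a class with $|g|\le T$ and $Pg^2\le\sigma^2$, and for $0<s_0\le\sigma/4$,
$$E\sup_g|(P_n-P)g|\le C_0\Big\{s_0+\frac I{\sqrt n}+\frac{TI^2}{n\sigma^2}\Big\},\qquad I=\int_{s_0}^\sigma\{1+H(s)\}^{1/2}ds,\tag{12}$$
with $C_0$ absolute. For $H_B$, this is the integrated form of Theorem 5.11 of van de Geer (2000). For $H_U$, let $\mathcal R$ be the expected Rademacher supremum and $\hat\sigma^2=\sup_gP_ng^2$. Dudley's bound and $\{1+H(\sigma)\}^{1/2}\le2I/\sigma$ give $\mathcal R\le C\{s_0+n^{-1/2}I(1+2E\hat\sigma/\sigma)\}$. Symmetrization and contraction give $E\hat\sigma^2\le\sigma^2+8T\mathcal R$. Solving for $\mathcal R$ and symmetrizing yields (12).

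For $r\ge2\delta_n^2$, let $U_r=\sup_{A(\mathbf f)\le r}|(P_n-P)g_{\mathbf f}|$. We claim that
$$P(U_r>r/8)\le\exp(1-a_6nr^{2-\beta}).\tag{13}$$
As $U_r\le2T$, assume $r\le16T$. Take $t=r/(\lambda J^*)$, so that $\min(r/4,1)\le D\le r$. When $A(\mathbf f)\le r$, we have $J(\mathbf f)\le J^*t$ and
$$Pg_{\mathbf f}^2\le\min(T^2,a_2r^\beta+r^2)\le\sigma^2:=a_3D^\beta.$$
With $s_0=a_4D$, Assumption C gives $I\le\sigma+a_5n^{1/2}D$. Requiring $a_4,a_5\le1/(96C_0)$, we obtain from (12)
$$EU_r\le r/32+C_0(\sigma n^{-1/2}+2T/n).$$
By Talagrand's inequality (Bousquet, 2002), $U_r\le2EU_r+C\{\sigma(x/n)^{1/2}+Tx/n\}$ with probability at least $1-e^{-x}$. Take $1+x=a_6nr^{2-\beta}$; the claim is trivial if $x\le0$. Since $\sigma^2\le a_3r^\beta$, the bound is at most $r/8$ for small $a_6$. This proves (13).

If $U_r\le r/8$ for all $r=2^iu$ with $i\ge3$, then $W\le u$. With $y=\exp(-a_6nu^{2-\beta})$, this fails with probability at most $\min(1,e\sum_{i\ge3}y^{2^i})\le2y$. $\square$

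**Proof of Theorem 1:** Suppose that $\mathbf f\in\bar{\mathcal F}$ and $F(\mathbf f)\le F(\mathbf f^*)+s$. Since $L^T\le L$, with almost sure equality at $\mathbf f^*$,
$$P_ng_{\mathbf f}+\lambda J(\mathbf f)\le P_ng_{\mathbf f^*}+\lambda J(\mathbf f^*)+s.$$
Hence $\frac34A(\mathbf f)-W\le\frac54A(\mathbf f^*)+W+s$. By (7), $A(\mathbf f^*)\le\delta_n^2$, so
$$A(\mathbf f)\le(5\delta_n^2+4s+8W)/3.\tag{14}$$
By Lemma 1, this applies to $\hat{\mathbf f}$ with $s=\delta_n^2$. So $W\le u$ implies $e_T(\hat{\mathbf f})\le6u$, and (9) follows from (6) and Lemma 3. Lemmas 1 and 2 give the other assertions. $\square$

**Proof of Remark 1:** The optimal values lie in $[0,V(0)]$ and rise by more than $\zeta$ in each round but the last. This bounds $m$. The feasibility argument of Lemma 1 now gives $\hat f_k-\hat f_j\ge-\eta$ on $\mathcal X$. By (10), $\hat{\mathbf f}-\eta\boldsymbol\ell$ lies in $\bar{\mathcal F}$ and satisfies (14) with $s=\delta_n^2/2$. Undoing the shift changes $e_T$ by at most $\delta_n^2/2$. So again $W\le u$ implies $e_T(\hat{\mathbf f})\le6u$. $\square$

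**Proof of Theorem 2:** *Construction.* Divide the standard basis of $\mathbb R^p$ into $d$ blocks. Name the vectors of a block $\mathbf o,\mathbf v,\mathbf z,\mathbf u_1,\dots,\mathbf u_{4q}$, and define the affine combinations
$$\mathbf x^\circ=(1-n^{-1})\mathbf o+n^{-1}\mathbf z,\quad\mathbf z_l=2\mathbf u_l-\mathbf v,\quad\mathbf r_l=2\mathbf z_l-\mathbf z,\quad\mathbf z_U=q^{-1}\sum_{l\in U}\mathbf z_l,$$
where $U\subset\{1,\dots,4q\}$ has size $q$. The set $\mathcal X$ consists of the points $\mathbf o,\mathbf v,\mathbf u_l,\mathbf r_l,\mathbf x^\circ,\mathbf z_U$ of all blocks. Each of the five groups $\{\mathbf o\}$, $\{\mathbf v\}$, $\{\mathbf u_l\}$, $\{\mathbf r_l\}$, $\{\mathbf x^\circ\}$ of each block has probability $1/(5d)$, spread evenly.

The family $\mathcal P$ is indexed by the sets $\Sigma\subset\{1,\dots,4q\}$ of size $2q$. The labels are given in the table. Only $Y_{(1)}$ at $\mathbf x^\circ$ is random, with mean $\theta=(d/n)^{1/2}/10$.

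The values of an affine function at the basis vectors can be prescribed freely. The first five rows define $\mathbf f^*$ and $\mathbf g$ in this way, with zero intercepts, and the other rows follow. Here $R\ge2$, $B=q(n+4)$ and $n\ge9$.

| Point | Label | $\mathbf f^*$ | $\mathbf g$ |
|---|---|---|---|
| $\mathbf o$ | $(+,-)$ | $(1,-R)$ | $(1,-B)$ |
| $\mathbf v$ | $(+,-)$ | $(1,-1)$ | $(n+4,-1)$ |
| $\mathbf u_l,\ l\in\Sigma$ | $(+,+)$ | $(2,1)$ | $(2,1)$ |
| $\mathbf u_l,\ l\notin\Sigma$ | $(+,-)$ | $(2,-1)$ | $(2,-B)$ |
| $\mathbf z$ | | $(7,7)$ | $(1-2n,8)$ |
| $\mathbf z_l,\ l\in\Sigma$ | | $(3,3)$ | $(-n,3)$ |
| $\mathbf z_l,\ l\notin\Sigma$ | | $(3,-1)$ | $(-n,1-2B)$ |
| $\mathbf r_l,\ l\in\Sigma$ | $(-,-)$ | $(-1,-1)$ | $(-1,-2)$ |
| $\mathbf r_l,\ l\notin\Sigma$ | $(-,-)$ | $(-1,-9)$ | $(-1,-4B-6)$ |
| $\mathbf x^\circ$ | $(\pm,-)$ | $(1+\frac6n,\frac{R+7}n-R)$ | $(-1,\frac{B+8}n-B)$ |

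Both vectors have zero hinge loss on every nonrandom label, and $\mathbf f^*\in\bar{\mathcal F}$. If $U\not\subset\Sigma$, then $g_2(\mathbf z_U)\le3-2B/q\le-n-1$. Hence $g_1-g_2\ge1$ on $\mathcal X$, except at the points $\mathbf z_U$ with $U\subset\Sigma$. Call a block *covered* if one of its exceptional points is a support point. Call it *misleading* if the sample has strictly more negative than positive values of $Y_{(1)}$ at its $\mathbf x^\circ$.

*Choice of $\lambda$.* Minimizing the empirical hinge loss alone under the constraints of (4) is a feasible linear program. After redundant repeated constraints are removed, its matrix ranges over a finite set determined by $n,d,q$, and its right side is bounded. It has an optimal solution that is the minimum-norm solution of a subsystem of its constraints taken as equalities. So it has one with $J\le J_0$, for some $J_0=J_0(n,d,q)$. Fix $\lambda<1/(2nJ_0)$. The empirical loss of $\hat{\mathbf f}$ then exceeds the constrained minimum by less than $1/(2n)$. Appendix C verifies the assumptions for all sufficiently small $\lambda$.

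*Errors.* In a misleading block that is not covered, $\hat f_1(\mathbf x^\circ)<0$. Otherwise, let $n_->n_+$ be the label counts at $\mathbf x^\circ$. The total hinge loss of $\hat f_1$ there is at least $n_++n_-\ge2n_++1$, whereas that of $g_1$ is $2n_+$. Replacing the values of $\hat{\mathbf f}$ on this block by those of $\mathbf g$ would preserve all constraints and lower the empirical loss by at least $1/(2n)$, which is impossible. Each such block therefore contributes at least $\theta/(10d)$ to the regret.

If $\theta$ were zero, a given block would be misleading with probability at least $(1-e^{-1})/4$, since $n\ge5d$. The Kullback–Leibler divergence of its observations at $\mathbf x^\circ$ from that case is at most $n\theta^2/(5d)=1/500$. By Pinsker's inequality, it is misleading with probability at least $(1-e^{-1})/4-1000^{-1/2}>1/8$.

For (a), the fraction of misleading blocks lies in $[0,1]$ and has mean at least $1/8$. So it is at least $1/16$ with probability at least $1/15$. At most $d/32$ blocks are covered, and the regret is then at least $\theta/320$.

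For (b), draw $\Sigma$ uniformly. The inputs, the random labels and the selected points are jointly independent of $\Sigma$. A fixed $U$ is contained in $\Sigma$ with probability $\binom{2q}q/\binom{4q}q\le2^{-q}$, and there are at most $2^{q-1}$ selected points. The block is therefore misleading and not covered with probability at least $1/16$. Some $\Sigma$ attains this average, and on that event the regret is at least $\theta/10$. Sample points are never exceptional, which proves Remark 2. $\square$

**Proof of Theorem 3:** Let $W_j$ be the variable of Lemma 3 for node $j$, and let $\bar W=K^{-1}\sum_jW_j$. Both $g_{\mathbf f}$ and $A(\mathbf f)$ are averages of their nodewise versions. Hence $|(P_n-P)g_{\mathbf f}|\le\bar W+A(\mathbf f)/4$ on all of $\mathcal F$. Since $\mathbf f^*$ is feasible for any support points, the derivation of (14) applies to $\hat{\mathbf f}$ with $s=0$ and $\bar W$ in place of $W$.

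The function $\Xi(s)=\exp\{a_6n(s-\delta_n^2)_+^{2-\beta}/2\}$ is convex. Lemma 3 gives $P(\Xi(W_j)>y)\le2y^{-2}$ for $y\ge1$, so $E\Xi(W_j)\le3$. By Jensen's and Markov's inequalities,
$$P(\bar W>\delta_n^2+u)\le3\exp(-a_6nu^{2-\beta}/2).$$
Outside this event, (14) gives $e_T(\hat{\mathbf f})\le7u$. Averaging the nodewise inequalities (6), and using $\alpha\le1$, gives $e(\hat{\mathbf f},\bar{\mathbf f})\le a_1(7u)^\alpha$. $\square$

**Proof of the Corollaries:** Corollaries 1 and 3 follow by integrating the tail bounds. For Corollary 2, apply Theorem 2(a) with $q=1$ and $d=32\max(m_n,1)$. Then $(d/n)^{1/2}/\delta_n^2\to\infty$. $\square$

## Appendix C: Verification of Assumptions

We use one standard fact. Monotone transforms of a $(p+1)$-dimensional linear space, bounded by a constant, have uniform entropy at most $Cp\log(C/s)$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18).

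**Theorem 2:** Take $T=3$. The table gives Assumption A with $s_n=1/n$.

For Assumption B, the conditional excess truncated hinge loss at each node and point is at least the conditional regret, so $a_1=\alpha=1$. Fix $\mathbf f\in\bar{\mathcal F}$ and a block. Let $\Lambda$ be the sum, over its four groups other than $\{\mathbf x^\circ\}$, of the group average of $\sum_jV^T(y_{(j)}f_j(\mathbf x))$. We claim that
$$V^T(f_1(\mathbf x^\circ))\le24\Lambda.\tag{15}$$
This is trivial if $\Lambda\ge1/8$. Otherwise $f_2(\mathbf v)<0$, and fewer than $q$ indices $l\in\Sigma$ have $V^T(f_2(\mathbf u_l))+V^T(-f_1(\mathbf r_l))\ge1/2$. So some $U\subset\Sigma$ of size $q$ has $f_2(\mathbf u_l)>1/2$ and $f_1(\mathbf r_l)<0$ for all $l\in U$. The hierarchy gives $f_1(\mathbf z_U)\ge f_2(\mathbf z_U)>1$, and so
$$f_1(\mathbf z)=2f_1(\mathbf z_U)-q^{-1}\sum_{l\in U}f_1(\mathbf r_l)>2.$$
Therefore $f_1(\mathbf x^\circ)\ge\min(f_1(\mathbf o),1)$ and $V^T(f_1(\mathbf x^\circ))\le V^T(f_1(\mathbf o))\le\Lambda$. This proves (15).

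Each nodewise loss difference in $g_{\mathbf f}$ is nonnegative, except possibly for node 1 at $\mathbf x^\circ$ when $f_1(\mathbf x^\circ)<1$. There its absolute value is at most $V^T(f_1(\mathbf x^\circ))$. Summing (15) over blocks gives $P|g_{\mathbf f}|\le25e_T(\mathbf f)$. Since $|g_{\mathbf f}|\le3$, Assumption B holds with $a_2=75$ and $\beta=1$.

For Assumption C, both entropies are at most $Cp\log(C/s)$ for all $t$. For $H_U$, apply the standard fact to each node. For $H_B$, note that $\mathbf Z$ takes at most $2p$ values. The integral is thus at most $C\{pD\log(e/D)\}^{1/2}$, and we may take $\epsilon_n^2=\delta_n^2=C(p/n)\log(n/p)$. Finally, for small $\lambda$ we have $2\lambda J^*\le\delta_n^2$ at $R=2$. Increasing $R$ gives equality, simultaneously for all $\Sigma$ by symmetry.

**Linear learning:** The patterns $\{0,1\}^N$ span $\mathbb R^N$, so $N\le p+1$.

In WSP's example, let $V(z)=\psi(z)=2\min\{(1-z)_+,1\}$, $T=2$ and $f_j^*(\mathbf x)=n(x_{(1)}+1-2j/(K+1))$. Then $\mathbf f^*\in\bar{\mathcal F}$ and Assumption A holds with $s_n=2/n$. Given $\mathbf X$, put $z=\bar f_j(\mathbf X)f_j(\mathbf X)$. The loss difference at node $j$ is $\psi(z)$ with probability at least $0.9$, and $\psi(-z)-2\in[-\psi(z),0]$ otherwise. Its conditional mean is at least $0.8\psi(z)$, and its square is at most $2\psi(z)$. So Assumption B holds nodewise with $a_1=\alpha=\beta=1$ and $a_2=2.5$. The standard fact gives $\epsilon_n^2=Cn^{-1}\log n$, and we take $\lambda=\epsilon_n^2/(2J^*)$.

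**Nonlinear learning:** The $2^N$ interpolants are at mutual distance at least 1 in the supremum norm. By (7), their weight norms and intercepts are $O(1/\lambda)$. The unit ball of the Gaussian space has supremum-norm entropy $O(\log^{p+1}(1/s))$ (Zhou, 2002). Hence $N=O(\log^{p+1}(1/\lambda))$.
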